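\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{One factor at a time: An elementary proof of the universal
approximation theorem for operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep operator networks (DeepONets) rest on a theorem of Chen \& Chen: a shallow
branch--trunk network with a continuous non-polynomial activation can approximate
any continuous operator on a compact set of input functions. The usual proofs first
establish density for networks of one variable, and then lift it to functionals and
operators. We give a direct proof that quotes no approximation theorem. It has two
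ingredients. A short induction, in which the activation changes at each step, shows
that networks approximate every product of affine functions. The variance of the
binomial distribution then shows that sums of such products approximate the
operator, with each term already split into a branch factor and a trunk factor.
Beyond this, we need only compactness and first-year calculus. The same two lemmas
give the version for Tauber--Wiener activations, and the theorem of Lu, Jin and
Karniadakis on the number of sensors for dynamic systems.
\end{abstract}

\section{Introduction}

Networks with one hidden layer approximate continuous functions of finitely many
variables \cite{cybenko,hornik}, and every continuous activation other than a
polynomial will serve \cite{leshno}. Chen \& Chen \cite{chen} extended this property
to operators, whose inputs and outputs are functions. Lu, Jin and Karniadakis
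\cite{lu} took the extension as the basis of the DeepONet architecture.

We first fix the notation. For a compact metric space $Z$, always assumed nonempty,
$C(Z)$ is the space of real continuous functions with the maximum norm
$\|\cdot\|_\infty$. The Euclidean norm is $\|\cdot\|_2$. An operator $G$ sends a
function $u$ to a function $G(u)$, and the network has to predict $G(u)(y)$ from $y$
and from the values of $u$ at finitely many points $x_1,\dots,x_m$, called sensors.
The result we prove is Theorem~1 of \cite{lu}.

\begin{theorem}[\textbf{Universal approximation of operators}]
\label{thm:main}
Let $\sigma:\R\to\R$ be continuous and not a polynomial. Let $K_1$ be a compact
subset of a Banach space, let $K_2\subset\R^d$ and $V\subset C(K_1)$ be compact, and
let $G:V\to C(K_2)$ be continuous. Given $\epsilon>0$, one can find positive integers
$n,p,m$, sensors $x_j\in K_1$, vectors $w_k\in\R^d$ and real numbers
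$c_i^k,\xi_{ij}^k,\theta_i^k,\zeta_k$ for which
\begin{equation}\label{eq:main}
\Bigg|G(u)(y)-\sum_{k=1}^p
\underbrace{\sum_{i=1}^n c_i^k\,
\sigma\Bigg(\sum_{j=1}^m\xi_{ij}^k u(x_j)+\theta_i^k\Bigg)}_{\text{branch}}
\underbrace{\sigma(w_k\cdot y+\zeta_k)}_{\text{trunk}}\Bigg|<\epsilon
\qquad (u\in V,\ y\in K_2).
\end{equation}
\end{theorem}

There are two difficulties: $\sigma$ may be nowhere differentiable, and $V$ need not
lie in a finite-dimensional space. The first is commonly handled by quoting the
one-variable theorem of Leshno, Lin, Pinkus and Schocken \cite{leshno}. However,
that theorem is the case of Theorem~\ref{thm:main} in which $d=1$ and $V$ has one
element, so its proof must be counted as part of the work. We treat both difficulties
from first principles, and we never pass through the one-variable case.

The original argument \cite{chen} goes from functions to functionals and then to
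operators. Other works use the Stone--Weierstrass theorem, for finitely many
variables \cite{hornik} and for more general inputs \cite{stinchcombe}. The simplest
complete treatment we know is that of Ismailov \cite{ismailov24,ismailov26}, who
proves the one-variable theorem by mollification and lifts it through an algebra of
exponentials. For finitely many variables, Chong \cite{chong} gives an algebraic
proof, and Park \& Wojtowytsch \cite{park} give an elementary one that requires an
analytic activation.

Several of the ideas below are borrowed. Smoothing the activation and differentiating
in a weight are the two devices of \cite{leshno} (see also \cite{pinkus}), which is
the closest predecessor of Lemma~\ref{lem:product}. Differentiation in several weights
is used for smooth activations in \cite{mhaskar,park}, and our moving average is the
classical Steklov mean. Lemma~\ref{lem:bernstein} is Bernstein's probabilistic
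argument \cite{bernstein}, with each grid point moved to a nearest available point.
Its quadratic hypothesis, and the fact that compactness supplies it, come from
Korovkin's theory \cite{korovkin,altomare,gal}. Our contribution is the induction in
Lemma~\ref{lem:product}, which treats all activations and any number of variables at
once, and the resulting direct route to Eq.~\eqref{eq:main}.

Section~\ref{sec:method} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:sensors} applies the same lemmas to dynamic systems with prescribed
sensors. We compare the proof with earlier ones in Section~\ref{sec:compare} and
conclude in Section~\ref{sec:conc}.

\section{Methodology}
\label{sec:method}

\subsection{Products of affine functions}

Let $Z$ be a compact metric space, and let $L$ be a linear subspace of $C(Z)$ that
contains the constants. In the applications, $L$ consists of the affine functions of
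the sensor values, or of $y$. A \emph{network} is a finite linear combination of
functions $\sigma(\ell)=\sigma\circ\ell$ with $\ell\in L$. We write $\cN_\sigma$ for
the closed subspace of $C(Z)$ formed by the continuous functions that are uniform
limits of networks. Let $\Pi_q$ be the space of polynomials on $\R$ of degree less
than $q$, with $\Pi_0=\{0\}$.

\begin{lemma}[\textbf{Networks approximate products}]
\label{lem:product}
If $\sigma$ is continuous and $\sigma\notin\Pi_q$, then
$\ell_1\cdots\ell_q\in\cN_\sigma$ for all $\ell_1,\dots,\ell_q\in L$.
\end{lemma}

\begin{proof}
We use induction on $q$, for all $\sigma$ at once. If $q=0$, some constant
$\sigma(\theta)$ is nonzero, so the empty product $1$ lies in $\cN_\sigma$.

Let $q\ge1$. As $\delta\downarrow0$, the moving averages
\[
\tau(t)=\frac1\delta\int_t^{t+\delta}\sigma(s)\,ds
\]
converge pointwise to $\sigma$. By Lagrange interpolation at $q$ points, $\Pi_q$ is
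closed under pointwise limits, so we can fix $\delta$ with $\tau\notin\Pi_q$. Then
$\tau'$ is continuous and $\tau'\notin\Pi_{q-1}$. For every $\ell\in L$,
\begin{equation}\label{eq:limits}
\tau(\ell)=\lim_{\nu\to\infty}\frac1\nu\sum_{i=1}^{\nu}
\sigma\Big(\ell+\frac{i\delta}{\nu}\Big),
\qquad
\ell_q\,\tau'(\ell)=\lim_{\lambda\to0}
\frac{\tau(\ell+\lambda\ell_q)-\tau(\ell)}{\lambda}.
\end{equation}
Both limits are uniform on $Z$, because $\ell$ and $\ell_q$ are bounded, and $\sigma$
and $\tau'$ are uniformly continuous on bounded intervals. The first shows that
$\tau(\ell)\in\cN_\sigma$ for all $\ell\in L$, and then the second shows that
$\ell_q\,\tau'(\ell)\in\cN_\sigma$. Taking linear combinations and uniform limits, we
obtain
\begin{equation}\label{eq:key}
\ell_q\,\cN_{\tau'}\subset\cN_\sigma .
\end{equation}
The induction hypothesis for the activation $\tau'$ gives
$\ell_1\cdots\ell_{q-1}\in\cN_{\tau'}$, and the lemma follows.
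\end{proof}

\subsection{Bernstein sums on a compact set}

Let $h=(h_1,\dots,h_r):Z\to[0,1]^r$ be continuous, and let $N$ be a positive integer.
For each $\alpha\in\{0,\dots,N\}^r$, choose a point $z_\alpha\in Z$ that minimizes
$\|h(z)-\alpha/N\|_2$, and set
\begin{equation}\label{eq:basis}
B_\alpha=\prod_{j=1}^r\binom{N}{\alpha_j}h_j^{\alpha_j}(1-h_j)^{N-\alpha_j}.
\end{equation}

\begin{lemma}[\textbf{Products approximate functions}]
\label{lem:bernstein}
Let $\eta,M\ge0$, and suppose that $F:Z\to\R$ satisfies
\begin{equation}\label{eq:quadratic}
|F(z)-F(z')|\le\eta+M\|h(z)-h(z')\|_2^2\qquad(z,z'\in Z).
\end{equation}
Then $\big|F-\sum_\alpha F(z_\alpha)B_\alpha\big|\le\eta+Mr/N$ on $Z$.
\end{lemma}

\begin{proof}
Fix $z$. The choice of $z_\alpha$ and the triangle inequality give
$\|h(z)-h(z_\alpha)\|_2\le2\|h(z)-\alpha/N\|_2$. Let $A$ be a random vector whose
coordinates $A_j$ are independent and binomial with parameters $N$ and $h_j(z)$. Then
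$\mathbb{P}(A=\alpha)=B_\alpha(z)$, and $A_j/N$ has mean $h_j(z)$ and variance at most
$1/(4N)$. Hence
\[
|F(z)-\mathbb{E}F(z_A)|\le\eta+4M\,\mathbb{E}\|h(z)-A/N\|_2^2\le\eta+Mr/N.
\qedhere
\]
\end{proof}

\subsection{Branch and trunk networks}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=V\times K_2$, with points $z=(u,y)$ and $z'=(u',y')$. The function
$F(z)=G(u)(y)$ is continuous on $Z$, since
$|F(z)-F(z')|\le\|G(u)-G(u')\|_\infty+|G(u')(y)-G(u')(y')|$.

\emph{Sensors.} Take any dense sequence $x_1,x_2,\dots$ in $K_1$, and put
$S_m(z)=(u(x_1),\dots,u(x_m),y)\in\R^{m+d}$. The open sets
\[
O_m=\big\{(z,z')\in Z\times Z:\
|F(z)-F(z')|<\epsilon/3+m\|S_m(z)-S_m(z')\|_2^2\big\}
\]
increase with $m$. They cover $Z\times Z$: each contains the diagonal, and if $z\ne z'$,
then $S_m(z)\neq S_m(z')$ for some $m$, so the right-hand side tends to infinity with
$m$. By compactness, we can fix $m$ with $O_m=Z\times Z$.

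\emph{Products.} Choose $R>0$ with $S_m(Z)\subset[-R,R]^{m+d}$, and put
$h=\frac12+S_m/(2R)$, coordinate by coordinate. Then Eq.~\eqref{eq:quadratic} holds
with $\eta=\epsilon/3$ and $M=4R^2m$. For large $N$, Lemma~\ref{lem:bernstein} gives
\begin{equation}\label{eq:split}
\Big|G(u)(y)-\sum_\alpha P_\alpha(u)\,Q_\alpha(y)\Big|\le 2\epsilon/3
\qquad\text{on } Z,
\end{equation}
where $P_\alpha$ is $F(z_\alpha)$ times the factors with $j\le m$ in
Eq.~\eqref{eq:basis}, and $Q_\alpha$ is the product of the factors with $j>m$.

\emph{Networks.} Each $P_\alpha$ is a product of affine functions of
$u(x_1),\dots,u(x_m)$, and each $Q_\alpha$ is a product of affine functions of $y$. By
Lemma~\ref{lem:product}, applied on $V$ and on $K_2$, they are uniform limits of
networks in these variables. They are bounded and finite in number, so we can replace
them by networks while changing the sum in Eq.~\eqref{eq:split} by less than
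$\epsilon/3$. Expand each network in $y$ into its terms $\sigma(w_k\cdot y+\zeta_k)$,
and absorb their coefficients into the accompanying network in $u$. After the branches
are padded with zero terms to a common width $n$, this is Eq.~\eqref{eq:main}.
\end{proof}

We note that the sensors form an initial segment of an arbitrary dense sequence, and
that their number does not depend on $\sigma$. The versions for Tauber--Wiener
activations and for functionals are derived in Appendix~\ref{apd:tw}.

\section{Number of sensors for dynamic systems}
\label{sec:sensors}

Theorem~2 of \cite{lu} specifies how many equally spaced sensors suffice when $G$ is
the solution operator of an ODE system. Let $V\subset C[a,b]$ be compact, and let
$x_j=a+j(b-a)/m$ for $j=0,\dots,m$. Write $u_m$ for the piecewise linear interpolant of
$u$ at these points, put $U_m=\{u_m:u\in V\}$, and let $\kappa(m,V)$ be an upper bound
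for $\|u-u_m\|_\infty$ on $V$. For each $u\in V\cup U_m$, let $Gu:[a,b]\to\R^K$ be a
continuous solution of
\begin{equation}\label{eq:ode}
(Gu)(x)=\boldsymbol{s}_0+\int_a^x\boldsymbol{g}\big((Gu)(t),u(t),t\big)\,dt .
\end{equation}
We assume that, for some $c>0$ and all $u,v\in V\cup U_m$ and $t\in[a,b]$,
\begin{equation}\label{eq:lip}
\big\|\boldsymbol{g}((Gu)(t),u(t),t)-\boldsymbol{g}((Gv)(t),v(t),t)\big\|_2
\le c\|(Gu)(t)-(Gv)(t)\|_2+c|u(t)-v(t)| .
\end{equation}
The two Lipschitz conditions of \cite{lu} imply this by the triangle inequality.

\begin{theorem}[\textbf{Number of sensors}]
\label{thm:sensors}
Let $\sigma$ be continuous and not a polynomial, and assume that
$c(b-a)e^{c(b-a)}\kappa(m,V)<\epsilon$. For each $x_*\in[a,b]$, one can find a width
$n$, matrices $\mathcal{W}_1\in\R^{n\times(m+1)}$ and $\mathcal{W}_2\in\R^{K\times n}$,
and vectors $b_1\in\R^n$ and $b_2\in\R^K$ for which
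\[
\big\|(Gu)(x_*)-\mathcal{W}_2\,
\sigma\big(\mathcal{W}_1[u(x_0),\dots,u(x_m)]^T+b_1\big)-b_2\big\|_2<\epsilon
\qquad(u\in V).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{apd:sensors}.
\end{proof}

Here $\sigma$ acts on each coordinate. The dimension of $b_1$ is printed as $m+1$ in
\cite{lu}, but it has to equal the number $n$ of rows of $\mathcal{W}_1$.

\section{Comparison with earlier proofs}
\label{sec:compare}

The derivation of Theorem~\ref{thm:main} in \cite{ismailov26} uses a partition of unity
on $G(V)$, and it recovers point sensors through the Riesz representation and
Arzel\`a--Ascoli theorems. These steps can be avoided by applying the
Stone--Weierstrass theorem directly on $V\times K_2$ to the span of the functions
$\exp(\sum_j\xi_ju(x_j))\exp(w\cdot y)$. We take this shortened argument as the
baseline. It still consists of the four steps of \cite[Theorem~2.1]{ismailov24}, which
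are listed in Table~\ref{tab:compare}, followed by the same final regrouping as ours.

\begin{table}[htbp]
\centering
\caption{\textbf{The four steps of the baseline proof and what replaces them.}}
\label{tab:compare}
\begin{tabular}{lp{0.50\textwidth}p{0.36\textwidth}}
\toprule
 & Baseline & This paper \\
\midrule
1 & Density in one variable for $C^\infty$ activations, by derivatives of all orders
and the Weierstrass theorem & One first derivative, in Eq.~\eqref{eq:limits} \\
\addlinespace
2 & Reduction to step 1, by $C^\infty$ mollifiers with compact support &
A moving average, within the same induction step \\
\addlinespace
3 & Density of exponentials, by the Stone--Weierstrass theorem (quoted) &
One open cover and one variance estimate (proved) \\
\addlinespace
4 & Approximation of each exponential by a network of one variable & Not needed \\
\bottomrule
\end{tabular}
\end{table}

The saving has two sources. First, the baseline approximates the operator by
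exponentials, the exponentials by polynomials, and the polynomials by networks. Since
Lemma~\ref{lem:product} works in any number of variables, one polynomial approximation
is enough. Second, the inclusion \eqref{eq:key} trades one factor for a new activation
that is again merely continuous. Thus there is no separate smooth case, and no
derivative beyond the first is needed.

Both savings remain if we are allowed to quote the Stone--Weierstrass theorem, as the
baseline does. It states that a subalgebra of $C(Z)$ which contains the constants and
separates points is dense. The polynomials in $y$ and finitely many values of $u$ form
such an algebra, which gives Eq.~\eqref{eq:split} at once. The entire proof is then
Lemma~\ref{lem:product} and the paragraph ``Networks'' of Section~\ref{sec:proof}.

\section{Conclusion}
\label{sec:conc}

We have proved the operator approximation theorem for every continuous non-polynomial
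activation, using products of affine functions as the only intermediate class. Networks
reach these products one factor at a time, and Bernstein sums of them reach the
operator. Like the theorem itself, the proof is qualitative: it gives no bound on the
widths $n$ and $p$, and it does not address training or generalization.

\appendix

\section{Tauber--Wiener activations and functionals}
\label{apd:tw}

The appendix of \cite{lu} states the approximation theorems for the following class of
activations, taken from \cite{chen}.

\begin{definition}[\textbf{TW}]
A possibly discontinuous $\sigma:\R\to\R$ is a Tauber--Wiener (TW) function if, on each
compact interval, every continuous function is a uniform limit of finite sums
$\sum_ic_i\sigma(\lambda_it+\theta_i)$.
\end{definition}

\begin{theorem}[\textbf{TW activations}]
Theorems~\ref{thm:main} and \ref{thm:sensors} hold for every TW function $\sigma$.
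\end{theorem}

\begin{proof}
For $\ell\in L$, approximate $e^t$ on a compact interval containing $\ell(Z)$, and
substitute $t=\ell$. This shows that $e^\ell\in\cN_\sigma$, and so
$\cN_{\exp}\subset\cN_\sigma$. By Lemma~\ref{lem:product} for the activation $\exp$, all
finite products of elements of $L$ lie in $\cN_\sigma$. The proofs of the two theorems
use no other property of $\sigma$.
\end{proof}

For a continuous functional $F:V\to\R$, the argument of Section~\ref{sec:proof} applies
with $Z=V$ and with $y$ omitted. It shows that $F$ is a uniform limit of branch
networks, for either class of activations.

\section{Number of sensors for dynamic systems}
\label{apd:sensors}

\begin{proof}[Proof of Theorem~\ref{thm:sensors}]
Put $C=c(b-a)e^{c(b-a)}$. Gronwall's inequality states that a continuous function with
$\varphi(x)\le\beta+c\int_a^x\varphi(t)\,dt$ on $[a,b]$ satisfies
$\varphi(x)\le\beta e^{c(x-a)}$. By Eqs.~\eqref{eq:ode} and \eqref{eq:lip}, it applies
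to $\varphi(x)=\|(Gu)(x)-(Gv)(x)\|_2$ with $\beta=c(b-a)\|u-v\|_\infty$. As in
\cite{lu}, this yields
\begin{equation}\label{eq:gronwall}
\|(Gu)(x_*)-(Gv)(x_*)\|_2\le C\|u-v\|_\infty\qquad(u,v\in V\cup U_m).
\end{equation}

Let $F(u)$ be any one coordinate of $(Gu_m)(x_*)$. For $u,v\in V$ and $\eta>0$,
Eq.~\eqref{eq:gronwall} applied to $u_m$ and $v_m$ gives
\[
|F(u)-F(v)|\le C\max_j|u(x_j)-v(x_j)|
\le\eta+\frac{C^2}{4\eta}\sum_{j=0}^m|u(x_j)-v(x_j)|^2 .
\]
This is Eq.~\eqref{eq:quadratic} on $Z=V$, with $h_j(u)=\frac12+u(x_j)/(2R)$ and
$M=R^2C^2/\eta$, where $R>0$ bounds $\|u\|_\infty$ on $V$. Since $\eta$ is arbitrary,
Lemmas~\ref{lem:bernstein} and \ref{lem:product} show that $F$ is a uniform limit of
networks in $u(x_0),\dots,u(x_m)$.

Approximate each of the $K$ coordinates with error less than
$(\epsilon-C\kappa(m,V))/\sqrt K$, and collect all the neurons in one hidden layer, with
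$b_2=0$. The resulting network differs from $(Gu_m)(x_*)$ by less than
$\epsilon-C\kappa(m,V)$. By Eq.~\eqref{eq:gronwall}, $(Gu_m)(x_*)$ differs from
$(Gu)(x_*)$ by at most $C\kappa(m,V)$. Adding the two errors completes the proof.
\end{proof}

\end{document}
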